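\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\recc}{0^{\infty}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{^{\mathsf{T}}}
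\newcommand{\eps}{\varepsilon}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\thaus}[2]{\bar d_{\mathsf H}(#1,#2)}

\begin{document}

\title{Polyhedral approximation of optimal order for recession cones
  of arbitrary spectrahedral shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A spectrahedral shadow is a linear image of the solution set of a
  linear matrix inequality. D\"orfler and L\"ohne showed that finitely
  many semidefinite programs suffice to enclose its recession cone
  between two polyhedral cones at distance at most $\eps$, provided
  that a strictly feasible point and an interior direction of
  recession are known. We remove these assumptions and replace
  finiteness by sharp bounds. Our first algorithm applies to the
  closure of every nonempty spectrahedral shadow. It returns an inner
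  approximation with $O(\eps^{-s/2})$ generators and an outer
  approximation with $O(\eps^{-s^*/2})$ inequalities after
  $O(\eps^{-s/2}+\eps^{-s^*/2})$ semidefinite programs. Here $s$ and
  $s^*$ are the dimensions of the sets of extreme rays of the
  recession cone and its polar, modulo lines. The constants do not
  depend on the numerical data, and both exponents are optimal for
  each individual shadow. A second algorithm has an explicit guarantee
  at every fixed tolerance. Up to an additive term, its output is no
  larger than the smallest approximation for a tolerance of order
  $\eps/\log(1/\eps)$.
\end{abstract}

\section{Introduction}
Many methods of convex and vector optimization replace a convex set by
polyhedra, which are refined by one point or one halfspace at a time.
For compact sets these are the augmenting and cutting schemes of
Kamenev \cite{Kam92}. Each refinement costs an optimization problem
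and enlarges the output, so the number of refinements is the natural
measure of efficiency.

For convex bodies of dimension $d$ the worst case is well understood.
A Hausdorff error of $\eps$ can be reached with $O(\eps^{-(d-1)/2})$
vertices or facets \cite{BI75,Dud74}, and adaptive schemes attain this
rate \cite{Kam99,AUU24,Als26}. A particular body may need far fewer.
Schneider and Wieacker \cite{SW81} bound the exponent of an individual
body from below in terms of its farthest points, see also
\cite{Ver12}. Daskalakis, Diakonikolas and Yannakakis \cite{DDY13}
compare the cost of an adaptive scheme with the optimum for the given
instance in the case of planar curves.

For an unbounded set one also has to approximate the recession cone.
This is difficult for a spectrahedral shadow $S\subseteq\R^n$, because
taking recession cones does not commute with projection. D\"orfler and
L\"ohne \cite[Theorem 4.4]{DL22} prove that an algorithm based on
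shooting rays in $S$ stops with inner and outer $\eps$-approximations
of the recession cone. They assume that $S$ is closed and different
from $\R^n$, that a strictly feasible point is known, and that an
interior point of the recession cone is known. The first assumption is
dropped in \cite{DL23} by passing to the closure, while the other two
remain. No rate is stated. Read quantitatively, the packing argument
in \cite{DL22} allows on the order of $(\eps r)^{-n}$ cuts, where $r$
is the distance of the given direction from the boundary of the cone.
Related methods for unbounded sets appear in \cite{Dor22,WUR23,KR25}.

In this article the only assumption is $S\neq\emptyset$, and the input
consists of the matrix inequality and $\eps$. We determine the order
of the smallest inner and outer approximations for every $S$ and give
an algorithm that attains both orders (Theorem \ref{thm:main}). Its
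number of subproblems is proportional to the size of its output. The
exponent is half the dimension of a set of extreme rays, and it can be
much smaller than the classical exponent $(n-2)/2$ for a base of a
cone in $\R^n$. As this optimality is asymptotic, we also give a
variant whose output and cost are bounded explicitly, for every
$\eps$, by the size of optimal approximations at a smaller tolerance
(Theorem \ref{thm:peak}). We are not aware of earlier results of
either kind in arbitrary dimension. As in the theorems of \cite{DL22},
arithmetic is exact and all subproblems are solved exactly. We count
semidefinite programs and make no claim about bit complexity or
numerical stability.

Section \ref{sec:prelim} fixes notation and states two known tools.
In Section \ref{sec:rep} we use facial reduction to describe the
recession cone and its polar. Sections \ref{sec:alg1} and
\ref{sec:alg2} each present an algorithm followed by its analysis, and
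Section \ref{sec:ex} evaluates the bounds on three examples.

\section{Preliminaries}\label{sec:prelim}
We write $\cl$, $\interior$, $\conv$, $\cone$ and $\spn$ for closure,
interior, and convex, conical and linear hull, with
$\cone\emptyset=\set{0}$. The set of extreme points of $Q$ is
$\ext Q$. The norm is Euclidean, $B$ is the closed unit ball, and
$\log$ is the natural logarithm. A cone $K$ has the \emph{polar}
$K^\circ=\set{u\mid u\T x\le0\text{ for all }x\in K}$ and the
\emph{dual} $K^*=-K^\circ$. If $K$ is closed and convex, $\pi_K$
denotes the projection onto $K$. By Moreau's decomposition, every $z$
is the sum of the orthogonal vectors $\pi_K(z)$ and
$\pi_{K^\circ}(z)$.

The \emph{truncated Hausdorff distance} $\thaus{K_1}{K_2}$ of two
closed convex cones is the Hausdorff distance of $K_1\cap B$ and
$K_2\cap B$. For $K_1\subseteq K_2$, Moreau's decomposition gives
\begin{equation}\label{eq:dist}
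  \thaus{K_1}{K_2}=\max_{x\in K_2\cap B}\dist(x,K_1)
  =\max_{x\in K_2\cap B}\ \max_{u\in K_1^\circ\cap B}u\T x
  =\thaus{K_2^\circ}{K_1^\circ}.
\end{equation}
A polyhedral cone at distance at most $\eps$ from $K$ is an
\emph{inner $\eps$-approximation} if it is contained in $K$, and an
\emph{outer $\eps$-approximation} if it contains $K$. We let
$N(K,\eps)$ be the least number of generators of an inner
$\eps$-approximation. By \eqref{eq:dist}, $N(K^\circ,\eps)$ is the
least number of inequalities of an outer $\eps$-approximation of $K$.

The space $\Sym^\ell$ of symmetric $\ell\times\ell$ matrices carries
the trace inner product $X\cdot Y$. Its identity is $I$, and
$X\mgeq0$ means that $X$ lies in the positive semidefinite cone
$\Sym^\ell_+$. Given linear maps $\A\colon\R^n\to\Sym^\ell$ and
$\B\colon\R^m\to\Sym^\ell$, called \emph{pencils}, and
$A\in\Sym^\ell$, we consider the \emph{spectrahedral shadow}
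\[
  S=\set{x\in\R^n\mid\exists y\in\R^m\colon \A(x)+\B(y)+A\mgeq0}.
\]
From now on $S$ is nonempty and
\[
  K=\recc\cl S=\set{d\in\R^n\mid d+\cl S\subseteq\cl S}.
\]
For closed $S$ this is the cone approximated in \cite{DL22}. We
abbreviate ``semidefinite program'' to SDP.

By the Tarski--Seidenberg theorem, sets defined by first-order
formulas in polynomial inequalities are semialgebraic. A semialgebraic
set of dimension $s$ contains an $s$-dimensional smooth manifold, and
its closure has dimension $s$ as well, see \cite{BCR98}. We need the
Yomdin--Gromov algebraic lemma for smoothness two, rescaled to the
cube $[-1,1]^k$.

\begin{proposition}[{\cite{Gro87}, see \cite[Section 1.1]{BN19}}]
  \label{prop:yg}
  For every semialgebraic family of subsets of $[-1,1]^k$ there is a
  number $\nu$ with the following property. Each member $\Omega$ of
  dimension $s$ is covered by the images of at most $\nu$ maps
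  $\psi\colon(0,1)^s\to\Omega$ of class $C^2$, all of whose components
  have second partial derivatives of absolute value at most $4$. For
  $s=0$ this means $|\Omega|\le\nu$.
\end{proposition}

Let $\Omega$ be a compact set that spans $\R^k$. If
$b_1,\dots,b_k\in\Omega$ maximize $|\det(b_1,\dots,b_k)|$, then by
Cramer's rule all points of $\Omega$ have coordinates in $[-1,1]$ with
respect to this basis. A basis in $\Omega$ for which all these
coordinates lie in $[-2,2]$ is called a \emph{spanner} of $\Omega$.

\begin{proposition}[Awerbuch and Kleinberg \cite{AK08}]
  \label{prop:spanner}
  A spanner of $\Omega$ can be computed by maximizing $O(k^3)$ linear
  functions over $\Omega$.
\end{proposition}

\section{A description of recession cones of spectrahedral shadows}
\label{sec:rep}
A linear subspace $\cL\subseteq\R^n\times\Sym^r$, where $r\ge0$,
defines the convex cone
\[
  D(\cL)=\set{x\in\R^n\mid\exists X\mgeq0\colon(x,X)\in\cL}.
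\]
We call $\cL$ a \emph{representation of size $r$} of this cone. The
next result is the facial reduction of Borwein and Wolkowicz
\cite{BW81}, see also \cite{Pat13}, in the form in which we use it.

\begin{proposition}\label{prop:polar}
  From a representation of size $r$ of a cone $D$, one can compute a
  representation of $D^\circ$ of some size $r'\le r$ by solving at
  most $r-r'+1$ SDPs, each of which has an optimal solution.
\end{proposition}
\begin{proof}
  Let $D=D(\cL)$ and let $\cM$ be the projection of $\cL$ onto
  $\Sym^r$. We stop if $r=0$ or $I\in\cM$. Otherwise the problem
  \[
    \max\;t\quad\text{s.t.}\quad Z\in\cM^\perp,\quad I\cdot Z=1,\quad
    Z-tI\mgeq0
  \]
  is feasible and has compact superlevel sets, so it has a solution
  $(Z,t)$. If $t<0$, then $\cM^\perp\cap\Sym^r_+=\set0$. By
  separation, $\cM$ contains a positive definite matrix, and we stop.
  If $t\ge0$, then $0\ne Z\mgeq0$, and the range of every
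  $X\in\cM\cap\Sym^r_+$ lies in $\ker Z$. Let the columns of $P$ form
  a basis of $\ker Z$. Then $\set{(x,Y)\mid(x,PYP\T)\in\cL}$ is a
  smaller representation of $D$, with which we start again.

  The final representation $\cL$, of size $r'$, meets the interior of
  $\R^n\times\Sym^{r'}_+$. By \cite[Corollary 16.4.2]{Roc70}, the
  polar of the intersection of these two cones is
  $\cL^\perp-(\set0\times\Sym^{r'}_+)$, without closure. A vector $w$
  lies in $D^\circ$ exactly when $(w,0)$ lies in this polar. Hence
  $D^\circ=D(\cL^\perp)$.
\end{proof}

\begin{proposition}\label{prop:rep}
  Representations of $K$ and $K^\circ$ of size at most $\ell+1$ can be
  computed by solving at most $\ell+4$ SDPs.
\end{proposition}
\begin{proof}
  The cone
  $D=\set{(x,t)\mid t\ge0,\ \exists y\colon\A(x)+\B(y)+tA\mgeq0}$ has
  a block diagonal representation of size $\ell+1$. Its elements with
  $t>0$ are the positive multiples of the points of $S\times\set1$.
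  They are dense in $D$, because $D$ is convex and $S\ne\emptyset$.
  Thus
  \[
    D^\circ=\set{(w,\tau)\mid w\T x+\tau\le0\text{ for all }x\in S}.
  \]
  Proposition \ref{prop:polar} gives a representation of this cone.
  Projecting away $\tau$, we obtain one of the cone of all $w$ that
  are bounded above on $\cl S$. The polar of the latter cone is $K$
  \cite[Corollary 14.2.1]{Roc70}. Two more applications of Proposition
  \ref{prop:polar} therefore yield $K$ and $K^\circ$. The three
  numbers of SDPs add up to at most $(\ell+1)+3$.
\end{proof}

The closed formula discussed in \cite[Remark 4.1]{DL22} leads to much
larger matrices. We avoid this growth at the price of solving SDPs.

Next we split off lines and pass to the linear hull. To compute
$\spn K$, keep subspaces $F\subseteq\spn K$ and $G\subseteq K^\perp$,
both initially zero. While $F+G\neq\R^n$, choose $z\ne0$ orthogonal to
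$F+G$ and maximize $\pm z\T x$ over $K\cap B$. If both values vanish,
add $z$ to $G$. Otherwise add a solution with positive value to $F$.
This takes $2n$ SDPs, and $\spn K^\circ$ is found in the same way. Put
\[
  L=K\cap(-K)=(\spn K^\circ)^\perp,\qquad E=L^\perp\cap\spn K,\qquad
  C=K\cap E.
\]
We identify $E$ isometrically with $\R^k$, where $k=\dim E$, and take
duals of cones in $E$ within $E$. Then $C$ and $C^*=-K^\circ\cap E$
are closed, pointed and have interior points in $\R^k$. Both have
representations of size at most $\ell+1$, and
\[
  K=L+C,\qquad K^\circ=K^\perp-C^*
\]
are orthogonal sums. Projecting an inner approximation onto $E$ shows
that
\begin{equation}\label{eq:N}
  N(C,\eps)\le N(K,\eps),\qquad N(C^*,\eps)\le N(K^\circ,\eps).
\end{equation}
If $k\le1$, then $K$ is a subspace or half of a subspace, and the
computation above has already determined it exactly. We therefore
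assume $k\ge2$.

It remains to choose bases of $C$ and $C^*$. Let $a$ be the sum of the
vectors of a spanner of $C^*\cap B$, and let $c$ be the corresponding
sum for $C\cap B$, both scaled to length one. Then
$a\in\interior C^*$ and $c\in\interior C$. We set
\[
  Q=\set{x\in C\mid a\T x=1},\qquad Q^*=\set{w\in C^*\mid c\T w=1}.
\]
Let $\rho>0$ be the largest number such that each of $C\cap B$ and
$C^*\cap B$ contains a ball of radius $\rho$.

\begin{proposition}\label{prop:base}
  All $x\in Q$ and $w\in C^*$ satisfy $0\le w\T x\le2k\norm w$ and
  $1\le\norm x\le2k/\rho$.
\end{proposition}
\begin{proof}
  Let $b_1,\dots,b_k$ be the spanner that defines $a$. As
  $b_i\T x\ge0$, every $w\in C^*\cap B$ satisfies
  $w\T x\le2\sum_ib_i\T x=2\norm{\sum_ib_i}\le2k$. If
  $w_0+\rho B\subseteq C^*\cap B$, the choice $w=w_0+\rho x/\norm x$
  gives $\rho\norm x\le2k$. Finally, $1=a\T x\le\norm x$.
\end{proof}

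The first bound does not involve $\rho$. This is why the constant in
our main upper bound will not depend on the numerical data. The
construction is symmetric, so every statement about $(C,a,Q)$ has a
counterpart for $(C^*,c,Q^*)$, which we use without further comment.
Altogether, this section requires $\ell+O(n^3)$ SDPs, none of which
depends on $\eps$.

\section{An approximation algorithm of optimal order}\label{sec:alg1}
The rates in this section are governed by the following two numbers.

\begin{definition}
  We let $s=\dim\ext Q$ and $s^*=\dim\ext Q^*$, where $\dim$ is the
  dimension of a semialgebraic set.
\end{definition}

Both lie between $0$ and $k-2$. They depend on $K$ alone, since radial
projection between two bases is a semialgebraic bijection that
preserves extreme points. The algorithm does not need to know them.

For a compact hyperplane section $M$ of $C$ or $C^*$ and $u\in\R^k$,
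consider
\begin{equation}\tag{P$(M,u)$}
  \max\;u\T x\quad\text{s.t.}\quad x\in M.
\end{equation}
This is an SDP with a matrix of size at most $\ell+1$. Its optimal
value $h_M(u)$ is attained. An \emph{extreme solution} is a solution
that lies in $\ext M$. One is found with $k$ further SDPs, by
maximizing the coordinates one after another over the current set of
solutions. Indeed, each step passes to a face of $M$, and the last
face is a point.

Algorithm \ref{alg:1} keeps finite sets $V\subseteq Q$ and
$W\subseteq Q^*$, which define cones $\cI\subseteq C\subseteq\cO$.
Following \cite{DL22}, it looks for a gap between them among the
vertices of $\cO\cap[-1,1]^k$. This takes a vertex enumeration and
projections onto $\cI$, but no access to $S$. A gap yields two search
directions, one for $Q$ and one for $Q^*$. One SDP decides which of
them to use, and only the corresponding cone is updated. This
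separation allows the two cones to grow at different rates.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{Polyhedral approximation of $\recc\cl S$}\label{alg:1}
  \KwData{$\A$, $\B$ and $A$ with $S\ne\emptyset$, tolerance
    $\eps\in(0,1]$}
  \KwResult{Inner and outer $\eps$-approximations $K_\cI$ and $K_\cO$
    of $K$}
  Compute $L$, $E$, $Q$ and $Q^*$ as in Section \ref{sec:rep}\;
  $V,W\gets\emptyset$,\quad $\cI\gets\set0$,\quad $\cO\gets\R^k$,\quad
  $\gamma\gets\eps/(2\sqrt k)$\;
  \While{some vertex $v$ of $\cO\cap[-1,1]^k$ has $\dist(v,\cI)>\eps$}{
    $u\gets(v-\pi_\cI(v))/\dist(v,\cI)$,\quad $z\gets-v/\norm v$\;
    \eIf{$h_Q(u)>\gamma$}{
      $x\gets$ an extreme solution of P$(Q,u)$\label{line:x}\;
      $V\gets V\cup\set x$,\quad $\cI\gets\cone V$\;
    }{
      $w\gets$ an extreme solution of P$(Q^*,z)$\label{line:w}\;
      $W\gets W\cup\set w$,\quad $\cO\gets(\cone W)^*$\;
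    }
  }
  $K_\cI\gets L+\cI$,\quad $K_\cO\gets L+\cO$\;
\end{algorithm}

\begin{definition}
  Pairs $(u_1,x_1),(u_2,x_2),\dots$ with $\norm{u_j}=1$ and $x_j\in Q$
  form a \emph{$\gamma$-sequence} for $Q$ if $h_Q(u_j)>\gamma$ for all
  $j$ and $u_j\T x_i\le0$ for all $i<j$.
\end{definition}

\begin{proposition}\label{prop:loop}
  Suppose that arbitrary points $x\in Q$ and $w\in Q^*$ are chosen in
  lines \ref{line:x} and \ref{line:w}. Then the pairs $(u,x)$ form a
  $\gamma$-sequence for $Q$, and the pairs $(z,w)$ form one for $Q^*$.
  If the algorithm stops, $K_\cI$ and $K_\cO$ are inner and outer
  $\eps$-approximations of $K$ with at most $|V|+n+1$ generators and
  $|W|+n+1$ inequalities, respectively.
\end{proposition}
\begin{proof}
  In each iteration $u\in\cI^\circ$ and $v\in\cO$. Hence $u$ is
  nonpositive on $V$ and $z$ is nonpositive on $W$. For the first
  claim it remains to show that $h_Q(u)\le\gamma$ implies
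  $h_{Q^*}(z)>\gamma$. Write $-z=p-q$ with orthogonal $p\in C\cap B$
  and $q\in C^*\cap B$. Since $0\le a\T p\le1$, we have
  $u\T p\le h_Q(u)\,a\T p\le\gamma$. Moreover,
  $u\T v=\dist(v,\cI)>\eps$ and $\norm v\le\sqrt k$. Therefore
  \[
    2\gamma<-u\T z\le\gamma+\norm q,\qquad\text{and so}\qquad
    h_{Q^*}(z)\ge\frac{z\T q}{c\T q}=\frac{\norm q^2}{c\T q}
    \ge\norm q>\gamma.
  \]

  Upon termination, the convex function $\dist(\cdot,\cI)$ is at most
  $\eps$ on the polytope $\cO\cap[-1,1]^k$, which contains
  $\cO\cap B$. As $L\perp E$, formula \eqref{eq:dist} gives
  $\thaus{K_\cI}{K_\cO}=\thaus{\cI}{\cO}\le\eps$, and
  $K_\cI\subseteq K\subseteq K_\cO$ holds by construction. Finally,
  $K_\cI=L+\cone V$ and $K_\cO^*=K^\perp+\cone W$, and a subspace of
  $\R^n$ is the conical hull of at most $n+1$ vectors.
\end{proof}

The next proposition is the key estimate. A supporting functional
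vanishes to second order along any smooth chart of $\ext Q$ through
its point of contact. Consequently, the points chosen by the algorithm
are about $\sqrt\gamma$ apart in each chart.

\begin{proposition}\label{prop:length}
  Let $0<\gamma\le1$. A $\gamma$-sequence in which each $x_j$ is an
  extreme solution of {\upshape P$(Q,u_j)$} has length at most
  $\kappa\gamma^{-s/2}$, where $\kappa$ depends only on $n$ and
  $\ell$.
\end{proposition}
\begin{proof}
  Put $h_j=h_Q(u_j)$. The vector $h_ja-u_j$ is nonnegative on $Q$, so
  it lies in $C^*$, and its norm is at most $h_j+1$. Let
  $g_j=(h_ja-u_j)/(2k(h_j+1))$. Using Proposition \ref{prop:base}, we
  obtain for all $x\in Q$ and $i<j$
  \begin{equation}\label{eq:g}
    0\le g_j\T x\le1,\qquad g_j\T x_j=0,\qquad
    g_j\T x_i\ge\frac{h_j}{2k(h_j+1)}>\frac{\gamma}{4k}.
  \end{equation}

  Let $T$ maximize $|\det T|$ among the $k\times k$ matrices with
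  columns in $Q$. Then $\Omega=T^{-1}(\ext Q)$ lies in $[-1,1]^k$ and
  has dimension $s$. By \eqref{eq:g}, $T\T g_j\in[0,1]^k$. The cone
  $C$ has a representation in $\R^k\times\Sym^r$ with $r\le\ell+1$,
  which is the kernel of a square matrix of order $k+r(r+1)/2$. For
  fixed $k$ and $r$, one first-order formula defines $\Omega$ in terms
  of the entries of this matrix, of $a$ and of $T$. Hence $\Omega$
  belongs to one of finitely many semialgebraic families determined by
  $n$ and $\ell$. Proposition \ref{prop:yg} covers it by at most
  $\nu=\nu(n,\ell)$ maps.

  The $x_j$ are distinct by \eqref{eq:g}, which settles the case
  $s=0$. Let $s\ge1$ and choose for each $j$ a map $\psi$ and a point
  $t_j\in(0,1)^s$ with $x_j=T\psi(t_j)$. Suppose that $i<j$ share the
  same map. The function $\varphi(t)=g_j\T T\psi(t)$ is nonnegative on
  the open cube and vanishes at $t_j$, so $\nabla\varphi(t_j)=0$. Its
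  second partial derivatives are at most $4k$ in absolute value.
  Taylor's formula and \eqref{eq:g} give
  \[
    \frac\gamma{4k}<\varphi(t_i)\le2ks^2\norm{t_i-t_j}_\infty^2 .
  \]
  Thus $\norm{t_i-t_j}_\infty>\sqrt\gamma/(3ks)$, and the sequence has
  at most $\nu\lceil3ks/\sqrt\gamma\,\rceil^s$ elements.
\end{proof}

We turn to lower bounds. Put
$R=\sqrt k\max\set{\norm x_\infty\mid x\in Q\cup Q^*}$. This number
bounds the norm on $Q\cup Q^*$, it can be computed with $4k$ SDPs, and
Proposition \ref{prop:base} shows that
\begin{equation}\label{eq:R}
  1\le R\le2k^{3/2}/\rho.
\end{equation}
The nonzero generators of an inner approximation of $C$ can always be
scaled to lie in $Q$.

\begin{proposition}\label{prop:cap}
  Let $0<\theta\le1$ and let $Y\subseteq Q$ be a finite set that
  generates an inner $\theta/(4R^2)$-approximation of $C$. For all
  $x\in Q$ and $g\in B$ there is $y\in Y$ with $g\T(y-x)>-\theta$.
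\end{proposition}
\begin{proof}
  Let $f=g-(g\T x-\theta)a$. Then $\norm f\le3R$, and
  $f\T y=g\T(y-x)+\theta$ for $y\in Q$. In particular $f\T x=\theta$.
  Since $\dist(x,\cone Y)\le\theta/(4R)$, the functional $f$ is
  positive at some point of $\cone Y$, hence at some point of $Y$.
\end{proof}

The use of farthest points in the next proof is due to Schneider and
Wieacker \cite{SW81}. Semialgebraicity ensures that there are enough
of them.

\begin{proposition}\label{prop:lower}
  There is $\kappa_0>0$, depending on $C$, such that
  $N(C,\eps)\ge\kappa_0\eps^{-s/2}$ for all sufficiently small $\eps$.
\end{proposition}
\begin{proof}
  For $r>0$, let $F_r$ consist of those $x\in Q$ for which some unit
  vector $g$ satisfies
  \begin{equation}\label{eq:far}
    \norm{y-x}^2\le2r\,g\T(x-y)\qquad\text{for all }y\in Q.
  \end{equation}
  These sets increase with $r$, and their union $F$ is semialgebraic.
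  If $x$ is a point of $Q$ farthest from some $z\in\R^k$, then
  \eqref{eq:far} holds with $r=\norm{x-z}$ and $g=(x-z)/r$. For
  $z=-tu$ with $t>0$, such a point maximizes $\norm x^2+2tu\T x$, so
  $u\T x\ge h_Q(u)-R^2/(2t)$. Letting $t\to\infty$, we see that the
  compact set $\conv\cl F$ has the same support function as $Q$ and
  hence equals $Q$. It follows that $\ext Q\subseteq\cl F$ and
  $\dim F\ge s$.

  Thus $F$ has positive $s$-dimensional Hausdorff measure, and so does
  $F_r$ for some integer $r$. For small $t$, at least a fixed positive
  multiple of $t^{-s}$ balls of radius $t$ are then needed to cover
  $F_r$. Now let $Y\subseteq Q$ generate an inner $\eps$-approximation,
  where $\theta=4R^2\eps\le1$. By Proposition \ref{prop:cap} and
  \eqref{eq:far}, the balls of radius $\sqrt{2r\theta}$ around the
  points of $Y$ cover $F_r$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
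  Let $S\subseteq\R^n$ be a nonempty spectrahedral shadow defined by
  pencils of size $\ell$, let $K=\recc\cl S$, and let $0<\eps\le1$.
  \begin{enumerate}
  \item[(i)] Algorithm \ref{alg:1} stops with an inner
    $\eps$-approximation $K_\cI$ and an outer $\eps$-approximation
    $K_\cO$ of $K$.
  \item[(ii)] There is a constant $\kappa_1$, depending only on $n$
    and $\ell$, such that $K_\cI$ has at most $\kappa_1\eps^{-s/2}$
    generators, $K_\cO$ has at most $\kappa_1\eps^{-s^*/2}$
    inequalities, and at most $\kappa_1(\eps^{-s/2}+\eps^{-s^*/2})$
    SDPs are solved.
  \item[(iii)] For each fixed $S$ these orders are optimal. As
    $\eps\to0$,
    \[
      N(K,\eps)=\Theta(\eps^{-s/2})\qquad\text{and}\qquad
      N(K^\circ,\eps)=\Theta(\eps^{-s^*/2}).
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Propositions \ref{prop:loop} and \ref{prop:length}, line
  \ref{line:x} is executed at most $\kappa\gamma^{-s/2}$ times and
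  line \ref{line:w} at most $\kappa\gamma^{-s^*/2}$ times, where
  $\gamma\ge\eps/(2\sqrt n)$. So the algorithm stops, and Proposition
  \ref{prop:loop} gives (i) and the two size bounds in (ii). The first
  line needs $\ell+O(n^3)$ SDPs and each iteration at most $k+2$,
  which completes (ii). The upper bounds in (iii) follow from (ii).
  The lower bounds follow from \eqref{eq:N} and Proposition
  \ref{prop:lower}, applied to $C$ and $C^*$.
\end{proof}

Consider any method that gains a bounded number of generators and
inequalities per subproblem, as both algorithms of \cite{DL22} do. By
(iii), there is no shadow on which such a method needs a smaller order
of subproblems than Algorithm \ref{alg:1}. If $K$ is polyhedral, then
$s=s^*=0$, and the number of SDPs in (ii) is bounded independently of
$\eps$.

\section{An approximation algorithm for a fixed tolerance}
\label{sec:alg2}
The constant $\kappa_1$ may be very large and $\kappa_0$ very small.
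Theorem \ref{thm:main} therefore leaves open how far Algorithm
\ref{alg:1} is from the optimum for a given $\eps$. The difficulty is
that an extreme point may sit on a tiny bump which a good
approximation ignores. In this section we replace extreme points by
points that no sufficiently accurate approximation can ignore.

Put $\eta=\gamma/8=\eps/(16\sqrt k)$. For $x\in Q$ let
$\hat x=x+\eta c\in\interior C$ and
\begin{align*}
  Q^*(x)&=\set{w\in C^*\mid w\T\hat x=1},\\
  U(x)&=\set{y\in Q\mid |w\T(y-x)|\le\tfrac12\text{ for all }
  w\in Q^*(x)}.
\end{align*}
The set $Q^*(x)$ is a base of $C^*$. Its elements satisfy
$c\T w\le1/\eta$, so
\begin{equation}\label{eq:w}
  \norm w\le R/\eta\qquad\text{for all }w\in Q^*(x).
\end{equation}
The condition $y\in U(x)$ says that $\hat y$ lies in a shrunken
Macbeath region of $C$ around $\hat x$. Such regions are a standard
tool for worst-case bounds, see \cite{AFM17}. We use them to compare
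with the optimum for the given cone.

\begin{definition}
  A point $x\in Q$ is a \emph{$\theta$-peak} if there is $g\in B$ such
  that every $y\in Q$ with $g\T(y-x)\ge-\theta$ belongs to $U(x)$.
\end{definition}

\begin{proposition}\label{prop:count}
  Let $0<\theta\le1$. A $\gamma$-sequence in which each $x_j$ is a
  $\theta$-peak with $u_j\T x_j\ge h_Q(u_j)-\eta$ has length at most
  $N(C,\theta/(4R^2))$.
\end{proposition}
\begin{proof}
  By Proposition \ref{prop:cap}, every inner
  $\theta/(4R^2)$-approximation has a generator in each $U(x_j)$. It
  suffices to show that these sets are pairwise disjoint. Suppose that
  $y\in U(x_i)\cap U(x_j)$ with $i<j$. Let $h=h_Q(u_j)$ and
  $f=ha-u_j\in C^*$. The definition of $U$ gives
  $\frac12f\T\hat x_i\le f\T\hat y\le\frac32f\T\hat x_j$. Moreover,
  \[
    f\T\hat x_i\ge f\T x_i\ge h,\qquad
    f\T\hat x_j\le\eta+\eta\norm f\le\eta(h+2).
  \]
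  Hence $h\le3\eta(h+2)$. As $\eta\le1/16$, this yields
  $h<8\eta=\gamma$, a contradiction.
\end{proof}

Algorithm \ref{alg:2} finds a peak that nearly solves P$(Q,u)$. It is
a local search over a point $x\in Q$ and a basis
$w_1,\dots,w_k\in C^*$, with the potential
\[
  \Phi=\mu\,u\T x+\Delta,\qquad
  \Delta=\log|\det(w_1,\dots,w_k)|-\sum_{i=1}^k\log(w_i\T\hat x).
\]
The first term keeps $x$ nearly optimal. The second rewards points at
which $k$ independent valid inequalities are nearly tight. One kind of
step exchanges a basis vector, as in \cite{AK08}. The other moves $x$
by maximizing a slightly tilted gradient of $\Phi$, where the tilt
prevents the search from stopping in the middle of an almost flat
piece of the boundary. The parameters are
\[
  \lambda=\log\frac{4R^2}{\eta},\qquad\mu=\frac{k\lambda}\eta,\qquad
  \alpha=\frac1{12k}.
\]

\begin{algorithm}[ht]
  \DontPrintSemicolon
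  \caption{Computation of a peak}\label{alg:2}
  \KwData{The base $Q$ and a unit vector $u$}
  \KwResult{A peak $x\in Q$ with $u\T x\ge h_Q(u)-\eta$}
  $x\gets$ a solution of P$(Q,u)$\;
  Extend $a$ to an orthonormal basis $a,q_2,\dots,q_k$\;
  $w_1\gets a$,\quad $w_i\gets a+q_i/R$ for $i=2,\dots,k$\;
  \While{true}{
    $w_i\gets w_i/(w_i\T\hat x)$ for $i=1,\dots,k$\;
    $g\gets\mu u-\sum_iw_i$\;
    \uIf{some $w=\sum_j\xi_jw_j\in Q^*(x)$ has $|\xi_i|>2$ for an
      index $i$}{
      $w_i\gets w$\label{line:exchange}\;
    }
    \uElseIf{$(g+\sigma\alpha w_i)\T(y-x)>2\alpha^2$ for some
      $y\in Q$, index $i$ and $\sigma=\pm1$}{
      $x\gets y$\label{line:move}\;
    }
    \Else{
      \Return $x$\;
    }
  }
\end{algorithm}

Each of the two tests is decided by $2k$ problems of type P, the first
over $Q^*(x)$ and the second over $Q$.

\begin{proposition}\label{prop:search}
  Algorithm \ref{alg:2} stops after $O(k^4\lambda)$ SDPs. It returns a
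  $\theta$-peak $x$ with $u\T x\ge h_Q(u)-\eta$, where
  \[
    \theta=\frac{\eta}{144k^3(R+\lambda)}.
  \]
\end{proposition}
\begin{proof}
  Every $p\in C$ satisfies $\norm p\le R\,a\T p$. Hence the initial
  vectors $w_i$ lie in $C^*$ and satisfy
  $0<w_i\T\hat x\le2a\T\hat x\le4$. Their determinant has absolute
  value $R^{1-k}$, so initially $\Delta\ge-k\log(4R)$. Rescaling the
  $w_i$ does not change $\Delta$. By \eqref{eq:w} and Hadamard's
  inequality, $\Delta\le k\log(R/\eta)$ at all times. If $\Phi_0$ is
  the initial potential, we thus always have
  \begin{equation}\label{eq:pot}
    \Phi-\Phi_0\le k\lambda-\mu\left(h_Q(u)-u\T x\right).
  \end{equation}

  We claim that each update raises $\Phi$ by more than $\alpha^2$.
  Line \ref{line:exchange} raises it by $\log|\xi_i|>\log2$. For line
  \ref{line:move}, put $t_j=w_j\T(y-x)$, so that
  $1+t_j=w_j\T\hat y>0$. For $j\ne i$ we use $\log(1+t_j)\le t_j$. For
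  the index $i$ we put $\beta=1-\sigma\alpha$ and apply
  $\log\tau\le\tau-1$ to $\tau=\beta(1+t_i)$. Since
  $|\beta-1|=\alpha\le1/2$, this gives
  \[
    \log(1+t_i)\le\beta t_i+(\beta-1-\log\beta)\le\beta t_i+\alpha^2.
  \]
  The change of $\Phi$ is therefore
  \[
    \mu u\T(y-x)-\sum_j\log(1+t_j)
    \ge(g+\sigma\alpha w_i)\T(y-x)-\alpha^2>\alpha^2,
  \]
  as claimed. By \eqref{eq:pot} there are at most
  $k\lambda/\alpha^2=144k^3\lambda$ updates, and each pass of the loop
  takes at most $4k$ SDPs. As $\Phi\ge\Phi_0$, inequality
  \eqref{eq:pot} also gives $h_Q(u)-u\T x\le k\lambda/\mu=\eta$.

  In the last pass both tests fail. The failure of the second means
  \[
    g\T(y-x)+\alpha|w_i\T(y-x)|\le2\alpha^2
    \qquad\text{for all }y\in Q\text{ and all }i.
  \]
  Let $y\in Q$ with $g\T(y-x)\ge-\alpha^2$. Then
  $|w_i\T(y-x)|\le3\alpha$ for all $i$. Because the first test fails,
  the $w_i$ form a spanner of $Q^*(x)$. Hence
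  $|w\T(y-x)|\le6k\alpha=1/2$ for all $w\in Q^*(x)$, that is,
  $y\in U(x)$. By \eqref{eq:w} we have
  $\norm g\le G:=k(\lambda+R)/\eta$. The vector $g/G\in B$ shows that
  $x$ is a peak for $\theta=\alpha^2/G$.
\end{proof}

\begin{theorem}\label{thm:peak}
  Let $S$ be a nonempty spectrahedral shadow and $0<\eps\le1$. With
  $R\le2k^{3/2}/\rho$ as in \eqref{eq:R}, put
  \[
    \lambda=\log\frac{64\sqrt k\,R^2}{\eps},\qquad
    \delta=\frac{\eps}{10^4k^{7/2}R^2(R+\lambda)}.
  \]
  Run Algorithm \ref{alg:1} with lines \ref{line:x} and \ref{line:w}
  replaced by Algorithm \ref{alg:2} for $(Q,u)$ and its counterpart
  for $(Q^*,z)$. It stops with an inner $\eps$-approximation of $K$
  with at most $N(K,\delta)+n+1$ generators and an outer
  $\eps$-approximation with at most $N(K^\circ,\delta)+n+1$
  inequalities. The number of SDPs is at most
  \[
    \ell+O\Bigl(n^4\lambda\,\bigl(N(K,\delta)+N(K^\circ,\delta)\bigr)\Bigr),
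  \]
  where the implied constant is absolute.
\end{theorem}
\begin{proof}
  The number $\theta$ of Proposition \ref{prop:search} satisfies
  $\theta\le1$ and $\theta/(4R^2)\ge\delta$, because
  $4\cdot16\cdot144\le10^4$. By Propositions \ref{prop:loop},
  \ref{prop:count} and \ref{prop:search}, the set $V$ is updated at
  most $N(C,\delta)$ times and $W$ at most $N(C^*,\delta)$ times. By
  \eqref{eq:N} these numbers are at most $N(K,\delta)$ and
  $N(K^\circ,\delta)$, which are positive and finite. Proposition
  \ref{prop:loop} now gives correctness and the size bounds. The
  preparation, including the computation of $R$, needs $\ell+O(n^3)$
  SDPs, and each iteration needs $O(k^4\lambda)$.
\end{proof}

The comparison in Theorem \ref{thm:peak} is with the tolerance
$\delta$ and not with $\eps$ itself. The ratio $\eps/\delta$ is
polynomial in $k$ and $1/\rho$ and logarithmic in $1/\eps$. In
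contrast to $\kappa_1$, its bound does not involve the size of the
pencils.

\begin{remark}
  One algorithm can satisfy both bounds on the number of SDPs. Add an
  extreme solution in every update of $V$, add a peak as well in every
  $\lceil\lambda\rceil$-th update, and treat $W$ in the same way. The
  extreme solutions and the peaks each form a $\gamma$-sequence. So
  $V$ is updated at most
  $\min\set{\kappa\gamma^{-s/2},\lceil\lambda\rceil(N(K,\delta)+1)}$
  times, at an average cost of $O(k^4)$ SDPs, and likewise for $W$.
\end{remark}

\section{Examples}\label{sec:ex}
The first two examples illustrate Theorem \ref{thm:main}, and the
third shows what Theorem \ref{thm:peak} adds to it.

\begin{example}
  The set $S=\set{(X,z)\in\Sym^q\times\R^q\mid X-zz\T\mgeq0}$, with
  $q\ge2$, underlies the semidefinite relaxation of quadratic
  programs. Its recession cone $\Sym^q_+\times\set0$ has no interior
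  point, so the algorithms of \cite{DL22} do not apply. Here
  $C=C^*=\Sym^q_+$ and $k=q(q+1)/2$. The extreme rays are spanned by
  the matrices of rank one, so $s=s^*=q-1$. Algorithm \ref{alg:1}
  solves $\Theta(\eps^{-(q-1)/2})$ SDPs. This exponent is linear in
  $q$, whereas the classical exponent $(k-2)/2$ is quadratic. For
  $q=5$ they are $2$ and $13/2$.
\end{example}

\begin{example}
  Let $S=K\subseteq\R^{2d+1}$, with $d\ge1$, be the cone of univariate
  sums of squares of degree at most $2d$. It consists of all
  nonnegative polynomials of these degrees. Every extreme ray is
  spanned by a square, so $s\le d$. The square of a polynomial with
  $d$ distinct real roots is extreme, because each nonnegative summand
  has the same $d$ double roots. Hence $s=d$. A base of the dual cone
  is the convex hull of the closure of the curve of normalized point
  evaluations, and it is not a polytope. Hence $s^*=1$. Algorithm
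  \ref{alg:1} returns $\Theta(\eps^{-d/2})$ generators, but only
  $\Theta(\eps^{-1/2})$ inequalities for every $d$. In the case $d=2$,
  treated numerically in \cite{DL22}, the optimal orders are thus
  $\eps^{-1}$ and $\eps^{-1/2}$.
\end{example}

\begin{example}
  Let $n\ge3$, let $e=(1,\dots,1)\T$ and $0<t\le1/(8n)$, and consider
  the rounded orthant
  \[
    S=K=\set{x\in\R^n\mid\exists y\in\R^n_+\colon
      \norm{x-y}\le t\,e\T x}.
  \]
  The points with $e\T x=1$, $x_2,\dots,x_n<0$ and
  $x_2^2+\dots+x_n^2=t^2$ span extreme rays. So $s=n-2$, and the bound
  of Theorem \ref{thm:main} is exponential in $n$.

  For a unit vector in $K$, the negative part has norm at most
  $1/(8\sqrt n)$ and the positive part has norm at least $1/2$. Hence
  the ball of radius $1/(4\sqrt n)$ around $e/(2\sqrt n)$ lies in
  $K\cap K^*\cap B$. This gives $k=n$ and $R\le8n^2$, so $\delta$ is
  bounded below independently of $t$. Furthermore,
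  \[
    \R^n_+\subseteq K\subseteq\set{x\mid x+t(e\T x)e\in\R^n_+},
  \]
  and the two polyhedral cones are at distance at most $nt$. If
  $nt\le\delta$, then $N(K,\delta)\le n$ and $N(K^\circ,\delta)\le n$.
  In this range the algorithm of Theorem \ref{thm:peak} returns at
  most $2n+1$ generators and $2n+1$ inequalities after
  $O(n^5\log(n/\eps))$ SDPs.
\end{example}

\end{document}
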